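# The Slowest Actuation Path Sets the Optimal Rate of Event-Triggered Nash Equilibrium Seeking in Almost Every Quadratic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast model-free players can approach a Nash equilibrium when their actuation paths have limited bandwidth. Each player measures only her own payoff and reaches her actuator through a finite-alphabet event channel with a minimum inter-event time. Actions are scalar, measurements are exact, and the clock is common. Let $C$ be the smallest channel capacity. For every $\lambda<C$, one policy converges to the exact equilibrium with error $O(e^{-\lambda t})$ in almost every strictly concave quadratic $N$-player game, and $C$ cannot be improved. No monotonicity or Hurwitz condition is needed. The policy also covers smooth, concave, interdependent games having a regular equilibrium that meets an explicit arithmetic condition. In a duopoly, this condition excludes countably many values of the product $\beta$ of the best-response slopes, for which every $\lambda<2C/3$ is still attained. The policy rounds best responses in a non-Archimedean metric. Ordinary thresholds provably lose bandwidth: in quadratic duopolies with equal capacities, their exponent is at most $2C/(2+\min\{1,\sqrt{|\beta|}\})$ for almost every location of the equilibrium.

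## I. INTRODUCTION

Noncooperative games describe markets and networks in which each participant pursues her own payoff. When the payoff functions are unknown, a Nash equilibrium has to be found by experiment. Frihauf, Krstić and Başar [1] showed that extremum seeking can do this with no exchange of information among the players.

Rodrigues, Oliveira, Krstić and Başar [2] brought event-triggered control into Nash equilibrium seeking (NES) for duopolies, in order to retain performance when the actuation paths have limited bandwidth. They treated diagonally dominant $N$-player games in [3]. Those results concern local convergence to a residual set, and each event carries a real number. They leave open what performance a given bandwidth allows, and how much event triggering can gain over periodic sampling.

For a single control loop, such questions are answered by data-rate theorems [4]. For games, Nekouei et al. [5], [6] derived information-theoretic limits on the speed of convergence. The finite-bit algorithms in [7], [8] use a communication network among the players, and [7] describes the minimum bandwidth for a prescribed rate as unsolved. In optimization, Lin, Kostina and Hassibi [9] obtained asymptotically matching bounds for one encoder and left the case of several encoders open.

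The architecture of [2] has a difficulty of its own, because each path must do two jobs. It must tell the actuator where the equilibrium action lies. It is also the only route by which the player's private data can reach her rivals, through the kind of signaling studied in [10]. Either job alone can fill the path.

This paper shows that, in almost every game, the same bits can do both jobs. It also shows that policies built from ordinary thresholds cannot achieve this. The construction borrows the idea of $p$-adic lifting for linear systems [11] and the monomial constellations of interference alignment [12], [13]. A zooming scale [14] and a search over candidate controllers [15] make it model-free and global. The upper bound $C$ is a standard counting argument. The contributions are its attainability and the strict loss for thresholds.

## II. GAMES WITH LIMITED ACTUATION: GENERAL FORMULATION

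Player $i\in\{1,\dots,N\}$ has action $\theta_i\in\mathbb R$ and payoff $J_i\in C^2(\mathbb R^N)$. Write $g_i=\partial J_i/\partial\theta_i$. Norms are maximum norms, or the matrix norms they induce.

**Assumption 1.** Each $J_i$ is concave in $\theta_i$. The digraph with an edge $j\to i$ whenever $\partial g_i/\partial\theta_j$ vanishes nowhere is strongly connected.

The Nash equilibria are then the zeros of $g$. An equilibrium $\theta^*$ is *regular* if the Jacobian $H=g'(\theta^*)$ is invertible and has negative diagonal. Its *slope matrix* $B$ has entries
$$b_{ii}=0,\qquad b_{ij}=-H_{ij}/H_{ii}\quad(j\ne i),$$
so $\det(I-B)\neq0$. In a quadratic game, $g(\theta)=H\theta+h$, where $h_i$ is the coefficient of $\theta_i$ in $J_i$. In a duopoly we put $\beta=b_{12}b_{21}$. Assumption 1 and regularity give $\beta\notin\{0,1\}$.

### A. Event-Triggered Actuation Paths

Each player has a sensor, which measures $y_i(t)=J_i(\theta(t))$, and an actuator, which sets $\theta_i(t)$. At each tick $\tau,2\tau,\dots$ of a common clock, sensor $i$ either stays silent or triggers an event carrying one of $M_i\geq1$ packets. Its events must be at least $d_i\ge1$ ticks apart, which excludes Zeno behavior.

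A *policy* specifies two rules for each player:

- The symbol sent at time $n\tau$, possibly silence, is a function of $y_i$ on $[0,n\tau)$.
- The action $\theta_i(t)$ is a function of $t$ and of the symbols sent on path $i$ up to time $t$.

Filters, holds, integrators and open-loop dithers are all allowed. A policy *attains the exponent* $\lambda>0$ in a game if, for some Nash equilibrium $\theta^*$ and some constant $\bar M$,
$$\|\theta(t)-\theta^*\|\le \bar M e^{-\lambda t}\qquad\text{for all }t\ge0. \tag{1}$$

The number $W_i(n)$ of admissible words of length $n$ satisfies $W_i(n)=W_i(n-1)+M_iW_i(n-d_i)$, with $W_i(n)=1$ for $n\le0$. Let $\zeta_i>1$ solve $\zeta^{d_i}=\zeta^{d_i-1}+M_i$. By induction,
$$\zeta_i^{\,n}\le W_i(n)\le\zeta_i^{\,n+d_i}\qquad(n\ge0). \tag{2}$$
The capacities [16] and their minimum are
$$C_i=\tau^{-1}\ln\zeta_i,\qquad C=\min_i C_i .$$
By (2), every path can deliver one of $q$ messages in a common time of at most $(\ln q)/C+(1+\max_i d_i)\tau$. This includes the silence needed before the next message.

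### B. Liftable Slopes

**Definition 1 (Liftability).** The matrix $B$ is *liftable* if, for some positive diagonal $\Gamma$, no integer polynomial with constant term $1$ vanishes at the entries of $\Gamma^{-1}B\Gamma$.

For any fixed pattern of zero entries, almost every $B$ is liftable, since each of these countably many polynomials vanishes on a null set. Rational slopes whose reduced numerators share a prime are also liftable, as reduction modulo that prime shows.

A duopoly with $\beta\neq0$ is liftable exactly when $1/\beta$ is not an algebraic integer. To see this, scale the slopes to $\pm s$, where $s=\sqrt{|\beta|}$. Reversing a vanishing polynomial with constant term $1$ shows that $1/s$, and hence $1/\beta$, is an algebraic integer. Conversely, reversing a monic polynomial for $1/\beta$ gives a polynomial in $b_{12}b_{21}$ that has constant term $1$ and vanishes under every scaling.

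## III. DISTRIBUTED CODED ACTIONS FOR NASH EQUILIBRIUM SEEKING

Consider first the equation $x=c+Bx$, with $B$ known and $c_i$ private to player $i$.

**Definition 2 (Action Code).** An action code for $B$ has $K$ rounds and starts from $x^0=0$. In round $k$:

1. Encoder $i$ selects one of $q_k$ messages as a function of $c_i$ and $(Bx^0)_i,\dots,(Bx^{k-1})_i$.
2. Decoder $i$ selects $x_i^k$ as a function of the first $k$ messages of encoder $i$ alone.

The code has *length* $L=\sum_k\ln q_k$. It has *accuracy* $\delta$ if
$$\|c+Bx^K-x^K\|\le\delta\qquad\text{whenever }\|c\|\le1. \tag{3}$$
The matrix $B$ *admits efficiency* $\eta$ if it has codes with a fixed $K$, arbitrarily small $\delta$, and $\ln(1/\delta)\ge\eta L$.

The first lemma says that real numbers can be expanded almost without waste in any finite digit set containing $0,\pm1$. Its proof adapts the random subset-sum method of [17].

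**Lemma 1.** Let $A\subset\mathbb R$ be finite and contain $0,\pm1$, and let $\mathcal R\subset\mathbb R$ be a countable ring. For large $m$, there are $m'=m+O(\ln m)$ and $\xi\in\mathbb R^{m'}$, with entries linearly independent over $\mathcal R$, such that every point of $[-1,1]$ is within $2|A|^{-m}$ of $\{\xi\cdot a:a\in A^{m'}\}$.

*Proof:* Let $P=|A|^m$, and let $\gamma\le1$ be the smallest gap in $A$. Divide $\mathbb R/\mathbb Z$ into $P$ equal arcs. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $[0,1]$.

For distinct $a,a'\in A^m$, choose $l$ with $a_l\neq a'_l$ and condition on all entries except $\xi_l$. Then $\xi\cdot(a-a')$ is uniform on an interval of length at least $\gamma$. Thus $\xi\cdot a$ and $\xi\cdot a'$ share an arc with probability at most $4/(\gamma P)$. For some $\xi$, at most $5P/\gamma$ ordered pairs share an arc, including equal pairs. By the Cauchy–Schwarz inequality, at least $\gamma P/5$ arcs are occupied.

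Let $E\subset\mathbb Z/P\mathbb Z$ index the empty arcs. Appending the entry $j/P$ to $\xi$, with digit $0$ or $1$, replaces $E$ by $E\cap(E+j)$. The average size of this set over $j$ is $|E|^2/P$. Each new entry can therefore square the empty fraction, and $O(\ln\ln P)=O(\ln m)$ entries fill every arc.

Each point of $[-1,1]$ is now within $1/P$ of a digit sum plus an integer of size $O(m)$. Appending $O(\ln m)$ powers of two, with digits $0,\pm1$, supplies that integer.

Finally, the vectors with dependent entries lie in countably many hyperplanes. A small perturbation of $\xi$ avoids them and adds at most $1/P$ to the error. $\square$

The next lemma is the main step. Best-response iteration may diverge in the usual metric, but it gains one power of the ideal generated by the slopes in each round. A residue class, once transmitted, never needs correction.

**Lemma 2.** If $B$ is liftable and $\Delta=\det(I-B)\neq0$, then $B$ admits every efficiency $\eta<1$.

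*Proof:* Normalize $\Gamma$ so that its diagonal entries are at least $1$. The substitutions $x=\Gamma x'$ and $c=\Gamma c'$ turn a code for $\Gamma^{-1}B\Gamma$ into a code for $B$, multiplying $\delta$ by a constant. We may therefore assume $\Gamma=I$.

Let $\mathcal R=\mathbb Z[b_{ij}]\subset\mathbb R$, and let $\mathfrak a$ be the ideal generated by the slopes. Liftability says that $1\notin\mathfrak a$. Krull's intersection theorem states that the powers of a proper ideal in a Noetherian domain intersect in zero [18, Cor. 10.18]. Hence
$$\textstyle\bigcap_k\mathfrak a^k=\{0\}. \tag{4}$$

*Step 1: Digits.* Let $\Lambda_t$ be the additive group generated by the monomials of degree at most $t$ in the slopes. It is free abelian, of rank $1\le r_t\le(t+1)^{N^2}$. Since the rank grows only polynomially, we can fix $t$ such that $r=r_t$ and $r'=r_{t+N}$ satisfy $r>\eta r'$.

Fix bases of $\Lambda_t$ and $\Lambda_{t+N}$. For a large integer $Q$, let $A\subset\Lambda_t$ consist of the elements with all coordinates in $[-Q,Q]$. Then $|A|=(2Q+1)^r$ and $0,\pm1\in A$.

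The adjugate $\operatorname{adj}(I-B)$ maps $\Lambda_t^N$ additively into $\Lambda_{t+N}^N$. So, for an integer $w$ independent of $Q$,
$$\operatorname{adj}(I-B)A^N\subset S^N, \tag{5}$$
where $S\subset\Lambda_{t+N}$ consists of the elements with all coordinates in $[-wQ,wQ]$.

*Step 2: Counting residues.* By (4), for some $K$ the elements of $S$ are distinct modulo $\mathfrak a^K$. For $1\le k\le K$, let $\nu_k$ be the largest number of classes modulo $\mathfrak a^k$ that meet $S$ and lie in one class modulo $\mathfrak a^{k-1}$.

Choose representatives in $S$ of $\nu_k$ such classes, and subtract one representative from all of them. This gives a set $E_k\subset\mathfrak a^{k-1}\cap(S-S)$ that contains $0$ and has $\nu_k$ elements, distinct modulo $\mathfrak a^k$.

The sums $\sum_k\epsilon_k$ with $\epsilon_k\in E_k$ are all different: reduce modulo $\mathfrak a^k$ at the first index $k$ where two choices differ. If $\ell$ indices have $\nu_k>1$, these sums have coordinates bounded by $2wQ\ell$. Therefore
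$$2^\ell\le\prod_k\nu_k\le(4wQ\ell+1)^{r'} .$$
It follows that $\ell=O(\ln Q)$, and then that $\sum_k\ln\nu_k\le(r'+o(1))\ln Q$. Fix $Q$, and with it $K$, so that
$$\ln|A|>\eta\sum_k\ln\nu_k. \tag{6}$$

*Step 3: The code.* Take $\xi$ from Lemma 1 and divide it by $\Delta$. Player $i$ privately chooses $a_i\in A^{m'}$ with
$$|c_i-\Delta\,\xi\cdot a_i|\le\delta:=2|A|^{-m}. \tag{7}$$
Put $z_i=\sum_j\operatorname{adj}(I-B)_{ij}\,a_j$. By (5), $z_i\in S^{m'}$. Moreover,
$$z_i=\Delta a_i+\sum_jb_{ij}z_j. \tag{8}$$

We arrange that, after round $k$, decoder $i$ knows each entry of $z_i$ modulo $\mathfrak a^k$. It picks a fixed representative $z_i^k\in S^{m'}$ of these classes and plays $x_i^k=\xi\cdot z_i^k$. This holds for $k=0$ with $z_i^0=0$.

In round $k$, encoder $i$ observes
$$(Bx^{k-1})_i=\xi\cdot\sum_jb_{ij}z_j^{k-1}.$$
Independence over $\mathcal R$ lets it recover the vector $\sum_jb_{ij}z_j^{k-1}$. By (8),
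$$z_i-\Big(\Delta a_i+\sum_jb_{ij}z_j^{k-1}\Big)=\sum_jb_{ij}\,(z_j-z_j^{k-1}),$$
and every entry on the right lies in $\mathfrak a^k$. So the encoder knows $z_i$ modulo $\mathfrak a^k$. The decoder already knows it modulo $\mathfrak a^{k-1}$, and $q_k=\nu_k^{m'}$ messages suffice for the refinement.

After round $K$ we have $z_i^K=z_i$, so (7) and (8) give (3). The length is $L=m'\sum_k\ln\nu_k$. Since $m'/m\to1$, (6) gives $\ln(1/\delta)\ge\eta L$ for large $m$. $\square$

**Lemma 3.** If $N=2$ and $\beta\notin\{0,1\}$, then $B$ admits every efficiency $\eta<2/3$.

*Proof:* Set
$$u=\frac{c_1}{1-\beta},\qquad v=\frac{c_2}{b_{21}(1-\beta)}. \tag{9}$$
The solution of $x=c+Bx$ is $x_1=u+\beta v$, $x_2=b_{21}(u+v)$. For a large integer $Q$, let $U,V,V'$ be the integers nearest to $Q^2u$, $Q^2v$, $Q^2\beta v$. Let $w=\lceil|\beta|\rceil+2$. The messages are:

| Round | Player 1 | Player 2 |
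|---|---|---|
| 1 | $\lfloor U/Q\rfloor$ | $V' \bmod wQ$ |
| 2 | $(U+V')\bmod Q$ | $F=\lfloor U/Q\rfloor+\lfloor V/Q\rfloor$ |
| 3 | $\lfloor (U+V')/Q\rfloor$ | $U+V-QF$ |

In rounds 1 and 2, the decoders play distinct actions for distinct messages. Since the slopes are nonzero, each encoder learns its rival's messages.

After round 2, player 2 knows $U$. Player 1 knows $\lfloor V/Q\rfloor$, which confines $V'$ to an interval of length $|\beta|Q+1<wQ$, so she knows $V'$. Both can therefore compute their last messages.

The decoders finish at $(U+V')/Q^2$ and $b_{21}(U+V)/Q^2$. Each message takes $O(Q)$ values, so $L\le3\ln Q+O(1)$, while $\delta=O(Q^{-2})$. $\square$

## IV. CLOSED-LOOP SYSTEM

We now remove all knowledge of the game. A *trial* consists of a nominal matrix $\bar H=D(B-I)$, with $D$ positive diagonal, an action code for $B$, an initial base point $\hat\theta$, and an initial scale $\rho>0$. Actions are written $\theta=\hat\theta+\rho x$.

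Let $\mathcal X$ be the finite set of vectors that the decoders can produce from arbitrary messages, including $x^0=0$. Put
$$R=\max_{x\in\mathcal X}\|x\|,\qquad \mathcal Z_i=\{(Bx)_i:x\in\mathcal X\}.$$
The encoders are extended arbitrarily to inputs that do not arise in Definition 2.

### A. Gradient Estimation

To *probe* at $x$, the actuators take turns adding the dither $\pm\rho$, which takes $2N$ ticks. With $f=D^{-1}g$ and $e_i$ the $i$-th unit vector, sensor $i$ obtains
$$\hat G_i(x)=\frac{J_i(\theta+\rho e_i)-J_i(\theta-\rho e_i)}{2\rho^2D_{ii}}=\frac1{2\rho}\int_{-1}^1f_i(\hat\theta+\rho x+\rho se_i)\,ds. \tag{10}$$

### B. Triggering Mechanism

**Definition 3 (NES Block).** A trial repeats the following steps on a fixed schedule.

1. *Test.* Probe at $0$ and set $c_i=\hat G_i(0)$. Player $i$ is *alarmed* if $|c_i|>1$.
2. *Spread alarms.* Sweep $N-1$ times through $j=1,\dots,N$. Sensor $j$ tells its actuator whether it is alarmed. A probe takes place at $e_j$ if so, and at $0$ otherwise. Each $i\neq j$ whose estimate differs from $c_i$ becomes alarmed. After the sweeps, each sensor reports its status to its actuator, and alarmed players abandon the trial.
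3. *Run the code.* Send each message over the actuation path. After round $k$, probe at $x^k$. In place of $(Bx^k)_i$, use the point of $\mathcal Z_i$ nearest to $\hat G_i(x^k)-c_i+x_i^k$.
4. *Zoom.* Replace $(\hat\theta,\rho)$ by $(\hat\theta+\rho x^K,\,4\delta\rho)$.

Under Assumption 1, the players abandon a trial together or not at all. If nobody is alarmed in step 1, no estimate changes in step 2. If $j\to i$ is an edge, then $f_i$ is strictly monotone in $\theta_j$, so (10) gives $\hat G_i(e_j)\ne\hat G_i(0)$. Any alarm therefore reaches everyone within $N-1$ sweeps.

A complete block lasts a fixed time
$$T\le L/C+(K+1)T_0, \tag{11}$$
where $T_0$ depends only on $N$ and the paths.

## V. STABILITY ANALYSIS

**Theorem 1.** Fix $N\ge2$ and the actuation paths.

(a) For every $0<\lambda<C$, one policy attains the exponent $\lambda$ in all games that satisfy Assumption 1 and have a regular equilibrium with liftable slope matrix.

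(b) If $N=2$ and $0<\lambda<2C/3$, the same holds without liftability.

(c) Fix any policy, any game with $C^2$ payoffs, a player $j$, and $\lambda>C_j$. For almost every $s\in\mathbb R$, the policy fails to attain $\lambda$ when $J_j$ is replaced by $J_j+s\theta_j$.

In (a) and (b), the constant $\bar M$ depends on the game. If there are several equilibria, the limit need not be the one in the hypothesis.

*Proof:* Parts A–C establish (a) and (b), and part D establishes (c).

*A. Choice of the Policy*

Let $\mathcal H$ be the set of invertible matrices with negative diagonal whose slope matrix admits some efficiency $\eta>\lambda/C$. By Lemmas 2 and 3, it contains the Jacobian at the regular equilibrium in (a) or (b).

For each $\bar H=D(B-I)\in\mathcal H$, use (11) to choose a code with
$$\delta\le1/8,\qquad 4\delta\le e^{-\lambda T}. \tag{12}$$
Then choose $\varepsilon>0$ such that $\varepsilon(R+1)\le\delta$ and $2\varepsilon R$ is smaller than every gap of every $\mathcal Z_i$. The open sets
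$$\mathcal U(\bar H)=\{H:\|D^{-1}(H-\bar H)\|<\varepsilon\}$$
cover $\mathcal H$, and we select a countable subcover.

List all trials formed from a selected $\bar H$ with its code, a rational $\hat\theta$, and a rational $\rho>0$. The policy runs these trials in order, moving on whenever one is abandoned. The list does not depend on the game.

By (12), the scale at least halves in each block. Hence, from the start of any block to the end of its trial,
$$\|\theta(t)-\hat\theta\|\le(2R+2)\rho, \tag{13}$$
where $\hat\theta$ and $\rho$ are the values at the start of that block.

*B. Some Trial Is Never Abandoned*

Choose a selected $\bar H$ with $g'(\theta^*)\in\mathcal U(\bar H)$. Choose a rational $\rho$ so small that $g'\in\mathcal U(\bar H)$ on the ball of radius $(2R+3)\rho$ about $\theta^*$. Then choose a rational $\hat\theta$ within $\rho$ of $\theta^*$ such that
$$\|f(\hat\theta)\|\le\rho/2. \tag{14}$$
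By (13), this trial stays in the ball. There,
$$\|f(\theta')-f(\theta)-(B-I)(\theta'-\theta)\|\le\varepsilon\|\theta'-\theta\|. \tag{15}$$

Suppose that (14) holds at the start of a block. From (10) and (15), for $x\in\mathcal X$,
$$|c_i-f_i(\hat\theta)/\rho|\le\varepsilon,\qquad |\hat G_i(x)-c_i+x_i-(Bx)_i|\le\varepsilon R.$$
The first bound gives $\|c\|\le1$, so there is no alarm. The second shows that step 3 recovers each $(Bx^k)_i$ exactly. Thus (3) applies, and (15) yields
$$\|f(\hat\theta+\rho x^K)\|\le\rho(\delta+\varepsilon+\varepsilon R)\le2\delta\rho .$$
This is (14) for the next block. By induction, the trial is never abandoned.

*C. Exponential Convergence*

By part B, the policy enters a final trial in finite time. It may be an earlier one in the list, with an inaccurate nominal matrix. In either case, (12) and (13) show that $\theta(t)$ converges to some $\theta^\infty$, with error $O(e^{-\lambda kT})$ during block $k$.

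No alarm occurs in this trial, so $|\hat G_i(0)|\le1$ in every block. Multiplying (10) at $x=0$ by $\rho$ and passing to the limit gives $f_i(\theta^\infty)=0$ for all $i$. Hence $\theta^\infty$ is a Nash equilibrium. The actions before the final trial are bounded, and (1) follows.

*D. Impossibility of Faster Convergence*

Suppose that two values of $s$ produce the same word of length $n$ on path $j$. The other payoff functions do not involve $s$. By induction on the ticks, the two values produce the same words on all paths. Consequently $g_j(\theta(n\tau))$ takes at most $W_j(n)$ values as $s$ varies, where $g_j$ belongs to the original game.

Every equilibrium of the modified game satisfies $g_j(\theta^*)+s=0$. Fix $\lambda'\in(C_j,\lambda)$. Since $g_j$ is locally Lipschitz, (1) implies
$$|s+g_j(\theta(n\tau))|\le e^{-\lambda'n\tau}$$
for all large $n$. For each $n$, the values of $s$ satisfying this inequality lie in a set of measure at most $2W_j(n)e^{-\lambda'n\tau}$. These measures are summable by (2), and the Borel–Cantelli lemma proves (c). $\square$

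For a quadratic game, fix all coefficients except $h$. Define the *optimal exponent* as the supremum of the exponents that one policy attains for every $h$.

**Corollary 1.** For almost every $H$ with negative diagonal, the optimal exponent equals $C$. In a duopoly with negative diagonal and $\beta\notin\{0,1\}$, it equals $C$ whenever $1/\beta$ is not an algebraic integer, and it always lies in $[2C/3,C]$.

*Proof:* Almost every $H$ is invertible and has no zero entry. Apply Theorem 1 and Section II-B. $\square$

It remains to ask whether ordinary quantizers could achieve the same. In a quadratic duopoly with all coefficients except $h$ fixed, call a policy a *threshold policy* if the set of $h$ producing any given pair of words is a product of intervals.

Given the past symbols of both players, $y_i$ is affine in $h_i$ and does not depend on the rival's coefficient. The class therefore contains every policy that applies monotone quantizers to linear functionals of the measured payoff, with parameters depending on past symbols. Examples are uniform, logarithmic and zooming quantizers of a demodulated gradient estimate, and signed level-crossing triggers.

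**Theorem 2.** Consider a quadratic duopoly with $H_{11},H_{22}<0$ and $\beta\notin\{0,1\}$. Let $\kappa=\min\{1,\sqrt{|\beta|}\}$. If
$$\lambda>\frac{C_1+C_2}{2+\kappa},$$
then every threshold policy, even one designed for this $H$, fails to attain $\lambda$ for almost every $h$.

*Proof:* We bound separately the information that each word carries about its own equilibrium action and the information that it carries in addition. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$.

*A. Information Needed by the Actuators*

Suppose the conclusion fails. Then, for some $\bar M$, the Borel set of $h$ satisfying (1) at all ticks has positive measure. Given $\varepsilon\in(0,1)$, choose a square in which this set has density at least $1-\varepsilon$, and draw $h$ uniformly from it.

Define $u,v$ by (9), with $c_i=-h_i/H_{ii}$. They are independent and uniform. The variables $\chi_1=u+\beta v$ and $\chi_2=u+v$ are nonzero multiples of $\theta_1^*$ and $\theta_2^*$.

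Let $X_1,X_2$ be the words sent in the first $n$ ticks. With probability at least $1-\varepsilon$, the word $X_i$ locates $\chi_i$ within $O(e^{-\lambda n\tau})$. The two words together locate $u$ equally well, because $\beta\ne1$.

These variables have bounded densities. If the words were independent of them, each success probability would be $O(e^{-\lambda n\tau})$. Data processing for relative entropy, applied to the success event, gives
$$\mathsf I(X_1;\chi_1),\ \mathsf I(X_2;\chi_2),\ \mathsf I(X_1,X_2;u)\ \ge\ (1-\varepsilon)\lambda n\tau-O(1). \tag{16}$$

*B. Information Wasted by Thresholds*

Reveal the symbols one at a time, with player 1 first at each tick. Given those revealed so far, $(u,v)$ is uniform on a rectangle. Denote its side lengths by $a$ and $b$.

The sum of independent uniform variables of widths $a\le b$ has differential entropy $\ln b+a/(2b)$. For arbitrary widths, the conditional differential entropy of either summand given the sum is therefore
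$$p(a,b)=\ln\min\{a,b\}-\frac{\min\{a,b\}}{2\max\{a,b\}} .$$
Its derivative with respect to $\ln a$ is $\phi(a/b)$, where $\phi(r)=1-r/2$ for $r\le1$ and $\phi(r)=1/(2r)$ for $r\ge1$.

The function $\phi$ decreases and $r\phi(r)$ does not decrease, so $\phi(r/\kappa)\ge\kappa\phi(r)$. Since $|\beta|\ge\kappa^2$, the potential $\Psi(a,b)=\kappa\,p(a,\kappa b)$ satisfies
$$\frac{\partial\Psi}{\partial\ln a}\le\frac{\partial p(a,|\beta|b)}{\partial\ln a},\qquad \frac{\partial\Psi}{\partial\ln b}\le\frac{\partial p(a,b)}{\partial\ln b}. \tag{17}$$

Given the earlier symbols, a symbol of player 1 is a function of $u$, and it shrinks $a$ to some $a'\le a$. Its entropy given $\chi_1$ and the earlier symbols thus equals its conditional mutual information with $u$. By (17), this is
$$\mathbb E\big[p(a,|\beta|b)-p(a',|\beta|b)\big]\ge\mathbb E\big[\Psi(a,b)-\Psi(a',b)\big].$$
Likewise, the entropy of a symbol of player 2, given $\chi_2$ and the earlier symbols, is
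$$\mathbb E\big[p(a,b)-p(a,b')\big]\ge\mathbb E\big[\Psi(a,b)-\Psi(a,b')\big].$$

Sum over all symbols, and let $a_n,b_n$ be the side lengths after $n$ ticks. Removing the rival's symbols from the conditioning can only increase entropy. Since $\Psi(a,b)\le\kappa\ln a$ and $\mathsf I(X_1,X_2;u)=\mathbb E\ln(a_0/a_n)$, we obtain
$$\mathsf H(X_1|\chi_1)+\mathsf H(X_2|\chi_2)\ge\Psi(a_0,b_0)-\mathbb E\Psi(a_n,b_n)\ge\kappa\,\mathsf I(X_1,X_2;u)-O(1). \tag{18}$$

By (2), $\mathsf I(X_i;\chi_i)+\mathsf H(X_i|\chi_i)=\mathsf H(X_i)\le C_in\tau+O(1)$. Combining this with (16) and (18), and letting $n\to\infty$, gives
$$(2+\kappa)(1-\varepsilon)\lambda\le C_1+C_2.$$
For small $\varepsilon$, this contradicts the hypothesis. $\square$

## VI. NUMERICAL EXAMPLES

Consider two firms with best-response prices $x_1=5+\frac23x_2$ and $x_2=10+\frac23x_1$. Starting from zero, let each firm play in round $k$ its best response reduced modulo $2^k$, with division by $3$ interpreted modulo $2^k$. The prices are
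$$(1,0),\quad(1,0),\quad(5,0),\quad(5,8),\quad(21,24).$$
The last pair is the equilibrium. Each firm has sent only the five binary digits of its own equilibrium price, least significant first. Those digits have also told its rival all it needed. This is the mechanism of Lemma 2. For these slopes and equal capacities, the optimal exponent is $C$, while threshold policies cannot exceed $3C/4$.

Corollary 1 also gives the exact advantage over periodic sampling. Suppose all paths have the same $d$ and the same $M\ge2$. Sending one of $M$ packets every $d\tau$ seconds is equivalent to a path with tick $d\tau$, unit spacing, and $M-1$ packets plus silence. Its capacity is $(\ln M)/(d\tau)$.

In almost every quadratic game, event triggering therefore multiplies the optimal exponent by
$$d\ln\zeta/\ln M$$
for the same packets and the same minimum inter-event time. The factor is about $5.7$ for $M=2$ and $d=100$. The gain comes from the information in the event times, an effect known in stabilization [19].

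The market simulated in [2] has slopes $1/2$, so $1/\beta=4$ and it is one of the exceptional games. For it, the results above place the optimal exponent in $[2C/3,C]$. With equal capacities, they limit threshold policies to $4C/5$.

## VII. CONCLUSIONS

In almost every strictly concave quadratic game, the optimal exponent of model-free NES equals the capacity of the slowest actuation path. Unknown payoffs, the absence of a communication network, and unstable best responses cost nothing in this exponent. Threshold policies lose a definite fraction of it in coupled quadratic duopolies with equal capacities.

The policy establishes a fundamental limit and is not offered as a practical design. It relies on exact measurements and a common clock, and no bound is given on its transient. It remains open whether the full capacity can be approached in duopolies for which $1/\beta$ is an algebraic integer.
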